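# THE ISHIKAWA AND EXTRA-GRADIENT ITERATIONS WITHOUT LIPSCHITZ ASSUMPTIONS: COUNTEREXAMPLES AND AN EXACT CRITERION FOR NONINCREASING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa's iteration converges for Lipschitz pseudo-contractions of compact convex sets in Hilbert spaces. We show that continuity cannot replace the Lipschitz assumption, even in the plane with the parameters $\alpha_n=\beta_n=n^{-1/2}$. For parameters satisfying Ishikawa's conditions with $\{\beta_n\}$ nonincreasing, we give a summability condition that is necessary and sufficient for convergence on all pseudo-contractions with a given modulus of continuity, on compact convex subsets of an infinite-dimensional Hilbert space. No such parameters work for all continuous pseudo-contractions, and only the Lipschitz modulus works for all such parameters. The same criterion holds for the extra-gradient method with nonincreasing steps that tend to zero and are not square summable. Moreover, for every prescribed sequence of steps tending to zero, that method fails on some continuous monotone variational inequality in the plane.

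**Keywords.** Extra-gradient method; Ishikawa iteration; Modulus of continuity; Pseudo-contractive mapping; Variational inequality problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:C\to H$, we write $VIP(C,A)$ for the set of $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
A mapping $T:C\to C$ is pseudo-contractive when $I-T$ is monotone, and its fixed points are the solutions of (1.1) with $A=I-T$. For monotone Lipschitz $A$, Korpelevich [7] solved (1.1) by the extra-gradient method
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=P_C(x_n-\lambda_nAy_n),\quad n\ge1,\end{cases}\tag{1.2}$$
with a small constant step. For pseudo-contractions, Ishikawa [6] introduced the iteration
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n,\quad n\ge1,\end{cases}\tag{1.3}$$
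where
$$0\le\alpha_n\le\beta_n\le1,\qquad\beta_n\to0,\qquad\sum_n\alpha_n\beta_n=\infty.\tag{1.4}$$
We call such parameters *admissible*. He proved that (1.3) converges to a fixed point if $C$ is compact and $T$ is Lipschitz. Chidume and Mutangadura [4] showed that the one-step Mann iteration can fail in this setting.

The Lipschitz constant does not appear in (1.4), which suggests that continuity might be enough. This is true on a compact interval; see [10]. In Hilbert spaces, Liu [8] proved convergence for continuous $T$ with finitely many fixed points. Chidume and Moore [3] assumed instead that $\sum_n\alpha_n\beta_n\|Tx_n-Ty_n\|^2<\infty$ along the iterates. Zhang and Chen [13] coupled a projection step for (1.1) with a Mann step and replaced the Lipschitz assumption by
$$\langle Tx-x,Tx-p\rangle\le0,\quad\forall p\in Fix(T),$$
a condition that excludes even $T=-I$. Other approaches change the algorithm, by regularization [1], line searches [5], or adaptive steps [2]. To our knowledge, it has remained open whether Ishikawa's theorem itself holds for all continuous pseudo-contractions.

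Prompted by [13], we answer this question in the negative and determine how much continuity is needed. For a bounded concave modulus of continuity $\omega$, put
$$\omega^\sharp(b)=\sup_{t\ge0}\Big\{\omega(t)-\frac tb\Big\}\quad(b>0),\qquad\omega^\sharp(0)=0,$$
and consider the condition
$$\sum_n\alpha_n\beta_n\,\omega^\sharp(L\beta_n)^2<\infty\quad\text{for every }L>0.\tag{1.5}$$
For admissible parameters and compact convex sets, we prove the following.

(1) Condition (1.5) implies that (1.3) converges for every pseudo-contraction with modulus $O(\omega)$ (Theorem 3.1).

(2) If $\{\beta_n\}$ is nonincreasing and $H$ is infinite-dimensional, then (1.5) is also necessary (Theorem 4.1).

(3) If $\alpha_n\ge c_0\beta_n$ for some $c_0>0$, then (1.3) diverges for some continuous pseudo-contraction of a rectangle. The parameters need not be monotone here (Theorem 5.1).

Each statement also holds for (1.2) with monotone $A$ and $\alpha_n=\beta_n=\lambda_n$. Statement (1) is a short refinement of the arguments of [3, 6]. The main results are (2) and (3). In both constructions the iterates travel back and forth along a segment of solutions. We do not settle the case of non-monotone $\{\beta_n\}$ with $\inf_n\alpha_n/\beta_n=0$, and we do not claim that (1.5) is necessary in a fixed finite dimension.

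## 2. Preliminaries

We use the following standard properties of the metric projection.

**Proposition 2.1.** *For $x,x'\in H$ and $z\in C$,*

*(1) $\langle x-P_Cx,z-P_Cx\rangle\le0$;*

*(2) $\|P_Cx-P_Cx'\|^2\le\|x-x'\|^2-\|(x-P_Cx)-(x'-P_Cx')\|^2$.*

A *modulus* is a bounded, continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. A mapping $A:C\to H$ is

(1) monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;

(2) $\mu$-inverse strongly monotone, with $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in C$;

(3) $\omega$-continuous if, for some $L>0$, $\|Ax-Ay\|\le L\omega(\|x-y\|)$ for all $x,y\in C$.

The function $\omega^\sharp$ describes the affine majorants of $\omega$. The use of such majorants is familiar from universal methods [2, 9].

**Lemma 2.2.** *The function $\omega^\sharp$ is nondecreasing and $0\le\omega^\sharp(b)\le\omega(b\sup\omega)$. Moreover,*
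$$\omega(t)=\inf_{b>0}\{\omega^\sharp(b)+t/b\},\quad t\ge0.$$

*Proof.* Monotonicity is clear. The upper bound holds because $\omega(t)-t/b<0$ for $t>b\sup\omega$. This also proves the formula at $t=0$.

For $t>0$, the inequality "$\le$" follows from the definition. Let $m\ge0$ be a supergradient of $\omega$ at $t$. If $m>0$, equality holds at $b=1/m$. If $m=0$, then $\omega^\sharp\le\omega(t)$, and we let $b\to\infty$. □

**Lemma 2.3.** [6] *Let $T:C\to C$ be pseudo-contractive, $p\in Fix(T)$, and $0\le\alpha\le\beta\le1$. If $y=(1-\beta)x+\beta Tx$ and $x^+=(1-\alpha)x+\alpha Ty$, then*
$$\|x^+-p\|^2\le\|x-p\|^2-\alpha\beta(1-2\beta)\|x-Tx\|^2+\alpha\beta\|Tx-Ty\|^2.$$

*Proof.* Pseudo-contractivity gives $\|Tz-p\|^2\le\|z-p\|^2+\|z-Tz\|^2$ for $z\in C$. Expanding the convex combinations, we get
$$\begin{aligned}\|y-p\|^2&\le\|x-p\|^2+\beta^2\|x-Tx\|^2,\\ \|y-Ty\|^2&=(1-\beta)\|x-Ty\|^2+\beta\|Tx-Ty\|^2-\beta(1-\beta)\|x-Tx\|^2,\\ \|x^+-p\|^2&=(1-\alpha)\|x-p\|^2+\alpha\|Ty-p\|^2-\alpha(1-\alpha)\|x-Ty\|^2.\end{aligned}$$
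Bound $\|Ty-p\|^2$ by the sum of the first two lines and use $\alpha\le\beta$. □

**Lemma 2.4.** [7] *If $A$ is monotone and $p\in VIP(C,A)$, then (1.2) satisfies*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2+\lambda_n^2\|Ax_n-Ay_n\|^2.$$

*Proof.* Proposition 2.1(2) and $\langle Ay_n,y_n-p\rangle\ge0$ give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2-\|x_{n+1}-y_n\|^2+2\langle x_n-\lambda_nAy_n-y_n,x_{n+1}-y_n\rangle.$$
By Proposition 2.1(1), the last term is at most $2\lambda_n\|Ax_n-Ay_n\|\|x_{n+1}-y_n\|$. Completing the square proves the claim. □

**Lemma 2.5.** [12] *Let $K$ be a nonempty closed convex subset of a Euclidean space, and let $M$ be linear with $\langle Mu,u\rangle>0$ for $u\ne0$. For each $r$ there is a unique $u\in K$ such that*
$$\langle r-Mu,u'-u\rangle\le0,\quad\forall u'\in K.\tag{2.1}$$
*If $u,\tilde u$ correspond to $r,\tilde r$, then $\langle u-\tilde u,r-\tilde r\rangle\ge\langle M(u-\tilde u),u-\tilde u\rangle$.*

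The last assertion follows by adding the two inequalities (2.1).

To treat both methods together, let $B:C\to H$ be such that $I-B$ maps $C$ into $C$. For $\theta\in\{0,1\}$, consider
$$\begin{cases}y_n=x_n-\beta_nBx_n,\\ x_{n+1}=P_C\big(x_n-\alpha_n(\theta\beta_nBx_n+By_n)\big).\end{cases}\tag{2.2}$$
For $\theta=1$, this is (1.3) with $T=I-B$. For $\theta=0$ and $\alpha_n=\beta_n=\lambda_n$, it is (1.2) with $A=B$.

Our examples have the form $C=C_0\times[0,1]$ and
$$B(r,z)=\big(R(r,z),\ q_-(r)z-q_+(r)(1-z)\big),\qquad q_\pm\ge0,\quad q_++q_-\le\tfrac18.\tag{2.3}$$
The last coordinate of $(I-B)(r,z)$ is $(1-q_+-q_-)z+q_+$, which lies in $[0,1]$. We write $x_n=(r_n,z_n)$ and $y_n=(r_n',z_n')$.

**Lemma 2.6.** *In (2.2) and (2.3), suppose that*
$$\sum_{n=N}^{N'}\alpha_nq_+(r_n')\ge16,\qquad\sum_{n=N}^{N'}\alpha_n\big(q_-(r_n)+q_-(r_n')\big)\le\frac12.$$
*Then $z_n>3/4$ for some $n\in[N,N']$. If $q_+$ and $q_-$ are interchanged in the hypotheses, then $z_n<1/4$ for some $n\in[N,N']$.*

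*Proof.* Suppose that $z_n\le3/4$ throughout $[N,N']$. Then $z_n'\le7/8$. The last coordinate of the point projected in (2.2) is at most $z_n+1/4\le1$, so the projection does not decrease it. Hence
$$z_{n+1}\ge z_n+\tfrac18\alpha_nq_+(r_n')-\alpha_n\big(q_-(r_n)+q_-(r_n')\big).$$
Summing gives $z_{N'+1}\ge3/2$, which is impossible. The second assertion follows on replacing $z$ by $1-z$. □

Finally, we introduce a planar mapping. Identify $\mathbb R^2$ with $\mathbb C$, fix $a>0$ and $0<b\le2^{-10}$, and put $w=(2+i)b$. Every $x\in\mathbb C$ has a unique representation
$$x=(w+\mu)u,\qquad|u|\le a,\quad\mu\ge0,\quad\mu(a-|u|)=0.$$
Set $G_{a,b}(x)=u$. Then $|u|=\min\{a,|x|/|w|\}$. The point $u$ solves (2.1) with $r=x$ on the disc $|u|\le a$, where $M$ is multiplication by $w$. By Lemma 2.5, $G_{a,b}$ is Lipschitz with constant $1/(2b)$.

The next lemma shows that the origin repels the iterates when $\beta$ is large compared with $b$, and attracts them when $\beta$ is small.

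**Lemma 2.7.** *Let $0\le\alpha\le\beta\le1$, $\beta>0$, and $\theta\in\{0,1\}$. For $x\in\mathbb C$, put*
$$u=G_{a,b}(x),\quad y=x-\beta u,\quad v=G_{a,b}(y),\quad x^+=x-\alpha(\theta\beta u+v).$$

*(1) If $|x|\ge ab$, then $|v|\ge a/5$.*

*(2) Let $p=1-\alpha(1+\theta\beta)/w+\alpha\beta/w^2$. If $|x|,|y|\le a|w|$, then $x^+=px$. If $\beta\ge16b$, then $|p|\ge1$.*

*(3) If $16b\le\beta\le32b$, then $|x^+|\ge\min\{e^{\alpha/(30b)}|x|,\,ab\}$.*

*(4) If $\beta\le32b$ and $|x|\le100ab$, then $|x^+|\le100ab$.*

*(5) If $\beta\le b/2$ and $|x|\le100ab$, then $|v|\le2|u|$ and $|x^+|^2\le\big(1-\frac{\alpha}{200b}\big)|x|^2$.*

*Proof.* We may assume that $x\neq0$. Write $x=(w+\mu)u$ and $y=(w+\mu')v$ as above, and note that $y=(w+\mu-\beta)u$.

(1) We have $|u|\ge a/\sqrt5$ and $|y|\ge b|u|$. Hence $|v|\ge|u|/\sqrt5\ge a/5$.

(2) In the first assertion, $u=x/w$ and $v=y/w$. For the second,
$$\operatorname{Re}p\ge1-\frac{4\alpha}{5b}+\frac{3\alpha\beta}{25b^2}\ge1.$$

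(3) First let $|x|\le a|w|$, so that $\mu=0$. The argument of
$$-\frac vx=\frac{\beta-w}{w(w+\mu')}$$
has absolute value at most $\arctan\frac1{14}+2\arctan\frac12<\frac\pi3$. Also $|v|\ge|u|$, since $|y|\ge|x|$. Taking the component of $x^+$ along $x$ gives
$$|x^+|\ge|x|+\alpha\big(\tfrac12-\beta\big)|u|\ge\Big(1+\frac\alpha{10b}\Big)|x|\ge e^{\alpha/(30b)}|x|,$$
where the last step uses $\alpha/(10b)\le3.2$.

Now let $|x|>a|w|$, so that $|u|=a$. Put $s=\beta-\mu$. We have $\beta^2\le b$ and
$$x^+/u=w+\mu-\theta\alpha\beta-\alpha v/u.$$

*Case 1: $s\le0$.* Then $v=u$, and $\operatorname{Im}(x^+/u)=b$.

*Case 2: $0<s\le4b$.* Then $|w-s|\le|w|$, so $v/u=1-s/w$. Thus
$$\operatorname{Re}(x^+/u)\ge2b-\beta^2+\Big[\beta-s-\alpha\Big(1-\frac{2s}{5b}\Big)\Big]\ge b,$$
because the bracket is affine in $\alpha$ and is nonnegative at $\alpha=0$ and $\alpha=\beta$.

*Case 3: $s>4b$.* Put $\zeta=w+s-4b$. Then $y=-\bar\zeta u$, so $v=-(\bar\zeta/\zeta)u$. Since $|\arg\zeta|<\pi/4$, we have $\operatorname{Re}(v/u)\le0$. Thus $\operatorname{Re}(x^+/u)\ge2b-\beta^2\ge b$.

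In each case $|x^+|\ge ab$.

(4) If $\mu\ge\beta$, then $x^+=(w+\mu-\alpha(1+\theta\beta))u$, and $|x^+|\le|x|$. Otherwise $|x^+|\le(|w|+3\beta)a\le100ab$.

(5) The Lipschitz bound gives $|v-u|\le|u|/4$. Put $d=\theta\beta u+v$. Since $\langle u,x\rangle\ge\frac2{\sqrt5}|u||x|$, we have
$$\langle d,x\rangle\ge0.64|u||x|,\qquad|d|\le1.3|u|,\qquad\alpha|u|\le0.23|x|.$$
Therefore $|x^+|^2\le|x|^2-\frac12\alpha|u||x|$. It remains to use $|u|\ge|x|/(100b)$. □

## 3. Convergence Analysis

We first show that (1.5) is sufficient. We include a projection step as in [13], so that the result also covers common solutions.

**Theorem 3.1.** *Let $C\subset H$ be nonempty, compact, and convex. Let $A:C\to H$ be $\mu$-inverse strongly monotone, and let $T:C\to C$ be an $\omega$-continuous pseudo-contraction with $S=Fix(T)\cap VIP(C,A)\ne\emptyset$. For $x_1\in C$ and $\gamma\in(0,2\mu)$, define*
$$\begin{cases}v_n=P_C(x_n-\gamma Ax_n),\\ y_n=(1-\beta_n)v_n+\beta_nTv_n,\\ x_{n+1}=(1-\alpha_n)v_n+\alpha_nTy_n.\end{cases}$$
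*If (1.4) and (1.5) hold, then $\{x_n\}$ converges strongly to a point of $S$. In particular, for every $\omega$-continuous pseudo-contraction of $C$, iteration (1.3) converges to a fixed point under these two conditions.*

*Proof.* Fix $p\in S$, and put $g_n=Ax_n-Ap$. Since $p=P_C(p-\gamma Ap)$, Proposition 2.1(2) gives
$$\begin{aligned}\|v_n-p\|^2&\le\|x_n-p\|^2-2\gamma\mu\|g_n\|^2-\|x_n-v_n\|^2+2\gamma\|x_n-v_n\|\|g_n\|\\&\le\|x_n-p\|^2-\Big(1-\frac\gamma{2\mu}\Big)\|x_n-v_n\|^2.\end{aligned}$$
Let $d_n=\|v_n-Tv_n\|$, and let $L$ be the constant in the $\omega$-continuity of $T$. By Lemma 2.2,
$$\|Tv_n-Ty_n\|\le L\omega(\beta_nd_n)\le L\omega^\sharp(4L\beta_n)+d_n/4.$$
Once $\beta_n\le1/4$, Lemma 2.3 therefore yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\Big(1-\frac\gamma{2\mu}\Big)\|x_n-v_n\|^2-\frac38\alpha_n\beta_nd_n^2+2L^2\alpha_n\beta_n\omega^\sharp(4L\beta_n)^2.$$
The last term is summable. Hence $\|x_n-p\|$ converges for each $p\in S$, $\|x_n-v_n\|\to0$, and $\sum_n\alpha_n\beta_nd_n^2<\infty$.

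By (1.4) and compactness, $d_n\to0$ and $x_n\to\bar x$ along a subsequence. Continuity gives $\bar x\in S$. Since $\|x_n-\bar x\|$ converges, its limit is zero.

For the last assertion take $A=0$. Then $S=Fix(T)$, which is nonempty by Schauder's theorem. □

**Theorem 3.2.** *Let $C\subset H$ be nonempty, compact, and convex, and let $A:C\to H$ be monotone and $\omega$-continuous. If $\alpha_n=\beta_n=\lambda_n>0$ satisfy (1.4) and (1.5), then (1.2) converges strongly to a point of $VIP(C,A)$.*

*Proof.* Schauder's theorem, applied to $P_C(I-A)$, shows that $VIP(C,A)\neq\emptyset$. By Lemma 2.2,
$$\lambda_n\|Ax_n-Ay_n\|\le L\lambda_n\omega^\sharp(2L\lambda_n)+\tfrac12\|x_n-y_n\|.$$
For each solution $p$, Lemma 2.4 gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12\|x_n-y_n\|^2+2L^2\lambda_n^2\omega^\sharp(2L\lambda_n)^2.$$
Thus $\|x_n-p\|$ converges and $\sum_n\|x_n-y_n\|^2<\infty$. Since $\sum_n\lambda_n^2=\infty$, we have $\|x_n-y_n\|/\lambda_n\to0$ and $x_n\to\bar x$ along a subsequence. By Proposition 2.1(1),
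$$\langle Ax_n,z-y_n\rangle\ge\lambda_n^{-1}\langle x_n-y_n,z-y_n\rangle,\quad\forall z\in C.$$
Passing to the limit gives $\bar x\in VIP(C,A)$, and hence $x_n\to\bar x$. □

## 4. Divergence Analysis

We now prove the converse. The construction assigns one copy of $G_{a,b}$ to each of a sequence of time intervals. Each copy is negligible before its interval, is repelled from the origin during it, and dies out later. While active, it moves the coordinate $z$. At most two copies are active at once, and this allows us to keep the prescribed modulus.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, let $\omega$ be a modulus, and let $\theta\in\{0,1\}$. Suppose that the parameters are admissible, $\{\beta_n\}$ is nonincreasing, and (1.5) fails. Then there are a compact convex set $C\subset H$, a monotone mapping $B:C\to H$, and $x_1\in C$ such that*

*(1) $T=I-B$ maps $C$ into $C$;*

*(2) $B$ and $T$ are $\omega$-continuous;*

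*(3) the sequence $\{x_n\}$ generated by (2.2) does not converge, even weakly.*

*Proof.* It suffices to work in the real Hilbert space $\ell^2(\mathbb C)\oplus\mathbb R$. Fix $L$ for which the series in (1.5) diverges.

**Step 1. Time intervals.** The sets $V_\ell=\{n:2^{-\ell-1}<\beta_n\le2^{-\ell}\}$, $\ell\ge0$, are finite intervals of integers, and
$$\sum_\ell\Big(\sum_{n\in V_\ell}\alpha_n\Big)2^{-\ell}\omega^\sharp(L2^{-\ell})^2=\infty.$$
The terms with $\sum_{n\in V_\ell}\alpha_n<1$ have a finite sum. Discard them and all zero terms. Then retain one residue class of $\ell$ modulo $6$ on which the series still diverges.

Call the remaining intervals $W_k=V_{\ell_k}$, with $\ell_1<\ell_2<\cdots$, and put
$$n_k=\min W_k,\qquad\tau_k=\sum_{n\in W_k}\alpha_n\ge1,\qquad b_k=2^{-\ell_k-5}.$$
Let $a_k$ be the largest integer power of $2$ not exceeding $\omega^\sharp(32Lb_k)$. Then $a_k\to0$ and
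$$\sum_k\tau_kb_ka_k^2=\infty.\tag{4.1}$$
Moreover, $16b_k<\beta_n\le32b_k$ for $n\in W_k$, and $\beta_n\le b_k/2$ for $n\ge n_{k+1}$. After discarding finitely many intervals, we may assume for all $k$ that
$$a_k\le1,\quad b_k\le2^{-10},\quad60b_k\log\frac1{b_k}+32b_k\le\frac12,\quad100e^{-1/(400b_k)}\le b_k.\tag{4.2}$$
In particular, $\sum_kb_k\le2^{-9}$.

**Step 2. The planar trajectories.** Fix $k$, and write $a=a_k$, $b=b_k$, and $w_k=(2+i)b$. Consider the recursion
$$u_{n,k}=G_{a,b}(r_{n,k}),\qquad r_{n,k}'=r_{n,k}-\beta_nu_{n,k},\qquad v_{n,k}=G_{a,b}(r_{n,k}'),$$
$$r_{n+1,k}=r_{n,k}-\alpha_n(\theta\beta_nu_{n,k}+v_{n,k}).$$
Let $p_n$ be the multiplier of Lemma 2.7(2) at step $n$. For $n<n_k$ we have $|p_n|\ge1$. Choose
$$r_{1,k}=ab^3\Big/\prod_{n<n_k}p_n.$$
By induction, for $n<n_k$ we have $|r_{n,k}|\le ab^3$, $|r'_{n,k}|\le ab^2$, and $r_{n+1,k}=p_nr_{n,k}$. Thus $r_{n_k,k}=ab^3$.

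For $n\in W_k$, Lemma 2.7(3) gives $|r_{n,k}|\ge ab$ as soon as $\sum_{n_k\le i<n}\alpha_i\ge60b\log(1/b)$. By (4.2), the sum of $\alpha_n$ over the other indices of $W_k$ is at most $1/2$. Lemma 2.7(1) now gives
$$\sum_{n\in W_k}\alpha_n|v_{n,k}|^2\ge\tau_ka_k^2/50.\tag{4.3}$$
By Lemma 2.7(4),
$$|r_{n,k}|\le100a_kb_k,\quad\forall n.\tag{4.4}$$
For $n\ge n_{k+1}$, Lemma 2.7(5) applies. Summing its inequality, we obtain
$$\sum_n\alpha_n\big(|u_{n,k}|^2+|v_{n,k}|^2\big)<\infty.\tag{4.5}$$
Since $\tau_{k+1}\ge1$, the same inequality gives $|r_{n,k}|\le100ab\,e^{-1/(400b)}$ for $n>\max W_{k+1}$. Together with (4.2) and the bounds before time $n_k$, this proves
$$|u_{n,k}|,\ |v_{n,k}|\le a_kb_k\quad\text{unless }n_k\le n\le\max W_{k+1}.\tag{4.6}$$
For each $n$, the exception in (4.6) occurs for at most two values of $k$.

**Step 3. One operator for all the trajectories.** For $j\ge0$, let $E_j=\{k:a_k=2^{-j}\}$. These sets are finite, and we omit the empty ones. Define
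$$K_j=\{u\in\mathbb C^{E_j}:|u_k|\le2^{-j}\text{ for all }k,\ \|u\|\le2^{1-j}\}.$$
Let $R_j:\mathbb C^{E_j}\to K_j$ be the solution mapping of (2.1) with $K=K_j$ and $(Mu)_k=w_ku_k$. Let $R=\bigoplus_jR_j$ on $\ell^2(\mathbb C)$. For $r,\tilde r\in\ell^2(\mathbb C)$ and $d=Rr-R\tilde r$, Lemma 2.5 gives
$$\langle d,r-\tilde r\rangle\ge2\sum_kb_k|d_k|^2.\tag{4.7}$$

Let $C_0$ be the product of the closed balls of radius $5\cdot2^{-j}$ about the origin in $\mathbb C^{E_j}$. It is convex and compact. We check that $I-R$ maps $C_0$ into itself.

Work in one block, and put $a=2^{-j}$ and $u=R_jr$. If $\|r\|\le3a$, then $\|r-u\|\le5a$. Suppose that $\|r\|>3a$. Since $K_j$ contains the ball of radius $a$ and $\|Mu\|\le a$, inequality (2.1) gives
$$\langle r,u\rangle\ge\langle r-Mu,u\rangle\ge a\|r-Mu\|\ge2a^2\ge\tfrac12\|u\|^2.$$
Hence $\|r-u\|\le\|r\|$, as required.

Next, we show that $R$ is $\omega$-continuous. Put $t=\|r-\tilde r\|$ and fix $b>0$. By (4.7),
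$$\sum_{b_k\ge b}|d_k|^2\le\frac{t\|d\|}{2b}.$$
Every $k$ with $b_k<b$ belongs to a block with $2^{-j}\le\omega^\sharp(32Lb)$. Since $\operatorname{diam}K_j\le4\cdot2^{-j}$, summing a geometric series gives
$$\sum_{b_k<b}|d_k|^2\le25\,\omega^\sharp(32Lb)^2.$$
Therefore $\|d\|\le t/(2b)+5\omega^\sharp(32Lb)$. Minimizing over $b$ and using Lemma 2.2, we get
$$\|Rr-R\tilde r\|\le\max\{16L,5\}\,\omega(\|r-\tilde r\|).\tag{4.8}$$

**Step 4. The last coordinate.** Let $\mathbb N=\Gamma_+\cup\Gamma_-$ be a partition, to be chosen in Step 5. Put
$$q_\pm(r)=\sum_{k\in\Gamma_\pm}b_k|(Rr)_k|^2.$$
Then $q_++q_-\le1/8$. Define $B$ on $C=C_0\times[0,1]$ by (2.3), with first component $Rr$. By Step 3, $I-B$ maps $C$ into $C$.

We have $|q_\pm(r)-q_\pm(\tilde r)|\le\|Rr-R\tilde r\|$. Also, $t/\omega(t)$ is bounded on $(0,\operatorname{diam}C]$ by concavity. Thus (4.8) shows that $B$ and $I-B$ are $\omega$-continuous.

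For $q,\tilde q\ge0$ and $s,\tilde s\in[-1,1]$,
$$(qs-\tilde q\tilde s)(s-\tilde s)=(\sqrt q\,s-\sqrt{\tilde q}\,\tilde s)^2-(\sqrt q-\sqrt{\tilde q})^2s\tilde s\ge-(\sqrt q-\sqrt{\tilde q})^2.$$
Apply this to $q_-$ with $s=z$, and to $q_+$ with $s=z-1$. By the triangle inequality, the last coordinate contributes at least $-\sum_kb_k|d_k|^2$ to $\langle Bx-B\tilde x,x-\tilde x\rangle$. By (4.7), $B$ is monotone.

Start (2.2) at $x_1=((r_{1,k})_k,0)$. By (4.6), the restrictions of $(u_{n,k})_k$ and $(v_{n,k})_k$ to $E_j$ have squared norm at most
$$4^{-j}\Big(2+\sum_kb_k^2\Big)\le4^{1-j}.$$
So they belong to $K_j$. They solve (2.1) on the product of the discs, and hence on its subset $K_j$. Consequently,
$$R\big((r_{n,k})_k\big)=(u_{n,k})_k,\qquad R\big((r'_{n,k})_k\big)=(v_{n,k})_k.$$
By (4.4), $(r_{n,k})_k\in C_0$ for all $n$, so the projection does not affect these coordinates. It follows by induction that $r_n=(r_{n,k})_k$ and $r_n'=(r'_{n,k})_k$, whatever the partition is.

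**Step 5. Choice of the partition.** Put $e_{n,k}=\alpha_nb_k(|u_{n,k}|^2+|v_{n,k}|^2)$. For fixed $n$ these numbers are summable in $k$. For fixed $k$ they are summable in $n$, by (4.5). On the other hand, (4.1) and (4.3) give $\sum_{n,k}\alpha_nb_k|v_{n,k}|^2=\infty$.

Starting with $k_0=N_0'=0$, we can therefore choose successively $N_m>N'_{m-1}$, $N_m'\ge N_m$, and $k_m>k_{m-1}$ such that
$$\sum_{k\le k_{m-1}}\sum_{n\ge N_m}e_{n,k}\le\frac14,\qquad\sum_{n=N_m}^{N_m'}\sum_k\alpha_nb_k|v_{n,k}|^2\ge17,\qquad\sum_{k>k_m}\sum_{n\le N_m'}e_{n,k}\le\frac14.$$
Assign the indices $k_{m-1}<k\le k_m$ to $\Gamma_+$ for even $m$, and to $\Gamma_-$ for odd $m$. Lemma 2.6 then applies on each $[N_m,N_m']$. Hence $z_n>3/4$ infinitely often and $z_n<1/4$ infinitely often. □

We say that the parameters *work for $\omega$* if (1.3) converges for every nonempty compact convex $C\subset H$, every $\omega$-continuous pseudo-contraction $T:C\to C$, and every $x_1\in C$.

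**Corollary 4.2.** *Let $H$ be infinite-dimensional, and consider only admissible parameters with $\{\beta_n\}$ nonincreasing. They work for $\omega$ if and only if (1.5) holds. In particular:*

*(1) No such parameters work for every modulus.*

*(2) All such parameters work for $\omega$ if and only if $\omega(t)=O(t)$.*

*(3) They work for $\omega(t)=\min\{t,1\}^\nu$, $0<\nu<1$, if and only if $\sum_n\alpha_n\beta_n^{(1+\nu)/(1-\nu)}<\infty$.*

*(4) The choice $\alpha_n=\beta_n=n^{-1/2}$ works for $\omega$ if and only if $\int_0^1\omega(t)^2\,\frac{dt}t<\infty$.*

*With $\alpha_n=\beta_n=\lambda_n$, the same statements hold for (1.2) and $\omega$-continuous monotone mappings.*

*Proof.* The equivalence follows from Theorems 3.1, 3.2, and 4.1.

(1) Put $\varepsilon_n=(1+\sum_{i\le n}\alpha_i\beta_i)^{-1/2}$. Then $\varepsilon_n\to0$, and $\sum_n\alpha_n\beta_n\varepsilon_n^2=\infty$ by the Abel–Dini theorem. Define
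$$\omega(t)=\inf\{c+dt:c,d\ge0,\ c+d\beta_n\varepsilon_n\ge2\varepsilon_n\text{ for all }n\}.$$
This function is concave, nondecreasing, and at most $2$. Every $c>0$ is allowed with some $d$, so $\omega(0)=\omega(0+)=0$. Since $\omega(\beta_n\varepsilon_n)\ge2\varepsilon_n$, we have $\omega^\sharp(\beta_n)\ge\varepsilon_n$. Thus (1.5) fails.

(2) If $\omega(t)=O(t)$, then $\omega^\sharp$ vanishes near zero. Otherwise $\omega^\sharp(b)>0$ for all $b>0$. In that case let $\alpha_n=\beta_n$ take the values $1/j$, $j=1,2,\dots$, in turn, each at least $j^2\max\{1,\omega^\sharp(1/j)^{-2}\}$ times. Then (1.4) holds and (1.5) fails.

(3) For small $b$, we have $\omega^\sharp(b)=(1-\nu)(\nu b)^{\nu/(1-\nu)}$.

(4) By the integral test, (1.5) is equivalent to $\int_0^1\omega^\sharp(b)^2\,db/b<\infty$. Now use $\omega(b^2)-b\le\omega^\sharp(b)\le\omega(b\sup\omega)$. □

## 5. Planar Example

When $\alpha_n$ and $\beta_n$ are comparable, two dimensions suffice for a counterexample, and the parameters need not be monotone.

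**Theorem 5.1.** *Let the parameters be admissible with $\alpha_n\ge c_0\beta_n$ for some $c_0>0$. Let $\theta\in\{0,1\}$, $C=[-1,1]\times[0,1]$, and $x_1\in C$. There is a continuous monotone mapping $B:C\to\mathbb R^2$ such that $T=I-B$ maps $C$ into $C$ and (2.2) does not converge.*

*Proof.* Put $g_+(z)=1-(1-z)^2/2$ and $g_-(z)=1-z^2/2$. Both functions are concave and take values in $[1/2,1]$ on $[0,1]$. For a nonnegative convex $C^1$ function $\varphi$, define
$$F_\pm[\varphi](r,z)=\big(g_\pm(z)\varphi'(r),\,-g_\pm'(z)\varphi(r)\big).$$
This mapping equals $(\partial_r\Phi,-\partial_z\Phi)$ for the convex-concave function $\Phi=g_\pm\varphi$, so it is monotone [11].

We construct $B^j=\sum_{i=1}^jF_{\pm}[\varphi_i]$, using the plus sign for even $i$ and the minus sign for odd $i$. Each $\varphi_i$ will be nonnegative, convex, $C^1$, and piecewise quadratic, with $|\varphi_i'|\le a_i\le2^{-i-4}$. It will vanish on a nondegenerate closed interval $J_i$, where $[-\frac12,\frac12]=J_0\supset J_1\supset\cdots$.

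These properties give $B^j$ the form (2.3). Its first component has absolute value at most $1/16$, vanishes on $J_j$, and is nondecreasing in $r$. Hence $I-B^j$ maps $C$ into $C$.

For $j\ge1$ we also arrange that the trajectory of $B^j$ satisfies, at some time $N_j\ge j$,
$$z_{N_j}>3/4\quad(j\text{ even}),\qquad z_{N_j}<1/4\quad(j\text{ odd}).\tag{5.1}$$
By continuity, (5.1) persists under uniform perturbations of $B^j$ of some size $\eta_j>0$.

Start with $B^0=0$ and suppose that $B^j$ has been constructed. By the symmetry $z\mapsto1-z$, we may assume that the next sign is plus. For $\kappa\in\{1,\frac12\}$, consider the nonsmooth function
$$\varphi(r)=a\max\{r-c,\ \kappa(c-r)\},$$
where $c\in\operatorname{int}J_j$ and $0<a<2^{-j-5}\min\{1,\eta_1,\dots,\eta_j\}$. We first study (2.2) for $B^j+F_+[\varphi]$, with the convention $\varphi'(c)=0$.

**Step 1. Avoiding the corner.** Until a point on the line $r=c$ has been used, the first coordinate of each of $x_1,y_1,x_2,\dots$ is given by one of finitely many polynomials $Q(a,c)$. These polynomials arise by selecting the pieces of $B^j$, $\varphi$, and $P_C$ used earlier. Each $Q(0,c)$ is independent of $c$, so $Q(a,c)-c$ is a nonzero polynomial.

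Countably many zero sets of nonzero polynomials have measure zero. We can therefore fix $(a,c)$ so that $r_n\ne c$ and $r_n'\ne c$ for all $n$ and both values of $\kappa$.

**Step 2. The earlier terms become inactive.** For $r\ne c$, the first component of the operator has the sign of $r-c$, and its absolute value lies in $[a/4,1/16]$. If $|r_n-c|>\beta_n/4$, then $r_n'$ and $r_{n+1}$ are on the same side of $c$ as $r_n$. Otherwise $|r_{n+1}-c|\le\beta_n/2$. Thus
$$|r_{n+1}-c|\le\max\{|r_n-c|-a\alpha_n/4,\ \beta_n/2\},$$
and the projection does not affect this coordinate.

By (1.4), $r_n\to c$ and $r_n'\to c$. For large $n$, both points lie in $J_j$, where $B^j=0$. From then on $\{z_n\}$ is nondecreasing. Hence $h_n=ag_+(z_n)$ is eventually nondecreasing and has a positive limit.

**Step 3. For at least one value of $\kappa$, $\sum_n\alpha_n\varphi(r_n')=\infty$.** Suppose that both series converge, and consider only large $n$. Let $m_n=1$ if $r_n>c$, and $m_n=\kappa$ otherwise. Put $s_n=|r_n-c|/(m_nh_n)$. Then
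$$r_n'-c=\operatorname{sgn}(r_n-c)\,m_nh_n(s_n-\beta_n),$$
so $s_n\ne\beta_n$ and
$$\sum_n\alpha_n|s_n-\beta_n|<\infty.\tag{5.2}$$
Set $\sigma_n=-1$ if $s_n>\beta_n$, and $\sigma_n=\kappa/m_n^2$ otherwise. Since $z_n'-z_n\to0$,
$$\frac{\operatorname{sgn}(r_n-c)(r_{n+1}-c)}{m_nh_n}=s_n+\alpha_n(\sigma_n+o(1)).$$
Also $s_n+\alpha_n\sigma_n\ge0$, because $\alpha_n\le\beta_n$. If the displayed quantity is positive, it equals $s_{n+1}h_{n+1}/h_n$. If it is negative, both $s_n+\alpha_n\sigma_n$ and $s_{n+1}$ are $o(\alpha_n)$. As $\sum_n|h_{n+1}-h_n|<\infty$, we obtain in either case
$$s_{n+1}=s_n+\alpha_n(\sigma_n+o(1))+d_n,\qquad\sum_n|d_n|<\infty.\tag{5.3}$$

Use $s_n,\sigma_n$ for $\kappa=1$, and $\tilde s_n,\tilde\sigma_n$ for $\kappa=1/2$. Then $\sigma_n\in\{-1,1\}$ and $\tilde\sigma_n\in\{-1,\frac12,2\}$. The sequence $D_n=s_n-\tilde s_n$ is bounded, and $\sum_n\alpha_n|D_n|<\infty$ by (5.2). Subtracting the two recursions (5.3), squaring, and summing gives
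$$\sum_n\alpha_n^2(\sigma_n-\tilde\sigma_n+o(1))^2<\infty.$$
On $U=\{n:\sigma_n=1\}$ we have $|\sigma_n-\tilde\sigma_n|\ge1/2$. Since $\alpha_n\ge c_0\beta_n$, it follows that $\sum_{n\in U}\beta_n^2<\infty$.

For large $n$, (5.3) also gives
$$s_{n+1}^2-s_n^2\le O(|d_n|)+\begin{cases}9\beta_n^2,&n\in U,\\-\frac12\alpha_n\beta_n,&n\notin U.\end{cases}$$
Summing, we get $\sum_{n\notin U}\alpha_n\beta_n<\infty$. Hence $\sum_n\alpha_n\beta_n<\infty$, contrary to (1.4).

**Step 4. Smoothing and passage to the limit.** Fix $\kappa$ as in Step 3. By Step 2 and Lemma 2.6, $z_{N_{j+1}}>3/4$ for some $N_{j+1}\ge j+1$. Define
$$\psi_\delta(t)=\begin{cases}0,&t\le\delta,\\(t-\delta)^2/(2\delta),&\delta\le t\le2\delta,\\t-3\delta/2,&t\ge2\delta,\end{cases}$$
and set
$$\varphi_{j+1}(r)=a\,\psi_\delta\big(\max\{r-c,\kappa(c-r)\}\big),\qquad a_{j+1}=a,\qquad J_{j+1}=[c-\delta,c+\delta].$$
As $\delta\to0$, $F_+[\varphi_{j+1}]\to F_+[\varphi]$ locally uniformly off the line $r=c$. By Step 1, each finite part of the trajectory converges as well. So for small $\delta$ we have $J_{j+1}\subset J_j$, and (5.1) holds for $B^{j+1}$. This closes the induction.

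Since $\|F_\pm[\varphi_i]\|\le2a_i$ on $C$, the mappings $B^j$ converge uniformly to a continuous monotone mapping $B$, and $I-B$ maps $C$ into $C$. Moreover,
$$\sup_C\|B-B^j\|\le2\sum_{i>j}a_i\le\eta_j.$$
Thus the trajectory of $B$ satisfies (5.1) for every $j$ and does not converge. □

**Corollary 5.2.** *For every positive sequence $\lambda_n\to0$, there are a compact convex set $C\subset\mathbb R^2$, a continuous monotone mapping $A:C\to\mathbb R^2$, and $x_1\in C$ for which (1.2) does not converge to a solution.*

*Proof.* By rescaling $A$, we may assume that $\lambda_n\le1$. If $\sum_n\lambda_n^2=\infty$, apply Theorem 5.1 with $\theta=0$.

Otherwise let $C$ be the unit disc in $\mathbb C$, $Ax=ix$, and $x_1=1/2$. The projections are inactive, and
$$|x_{n+1}|^2=(1-\lambda_n^2+\lambda_n^4)|x_n|^2.$$
Hence $|x_n|$ stays bounded away from zero, whereas $VIP(C,A)=\{0\}$. □

## References

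[1] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974) 114-126.

[2] A. Chakraborty, A. Rodomanov, S.U. Stich, A. Nedić, Universal extra-gradient method for stochastic variational inequalities, arXiv:2611.29407 (2026).

[3] C.E. Chidume, C. Moore, Fixed point iteration for pseudocontractive maps, Proc. Amer. Math. Soc. 127 (1999) 1163-1170.

[4] C.E. Chidume, S.A. Mutangadura, An example on the Mann iteration method for Lipschitz pseudocontractions, Proc. Amer. Math. Soc. 129 (2001) 2359-2363.

[5] C.D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl. 60 (2015) 277-310.

[6] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc. 44 (1974) 147-150.

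[7] G.M. Korpelevich, An extragradient method for finding saddle points and for other problems, Ekonomika Mat. Metody 12 (1976) 747-756.

[8] Q. Liu, The convergence theorems of the sequence of Ishikawa iterates for hemicontractive mappings, J. Math. Anal. Appl. 148 (1990) 55-62.

[9] Yu. Nesterov, Universal gradient methods for convex optimization problems, Math. Program. 152 (2015) 381-404.

[10] Y. Qing, Q. Liu, The necessary and sufficient condition for the convergence of Ishikawa iteration on an arbitrary interval, J. Math. Anal. Appl. 323 (2006) 1383-1386.

[11] R.T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, Proc. Sympos. Pure Math. 18, Part 1 (1970) 241-250.

[12] G. Stampacchia, Formes bilinéaires coercitives sur les ensembles convexes, C. R. Acad. Sci. Paris 258 (1964) 4413-4416.

[13] C. Zhang, J. Chen, Iterative algorithms for variational inequalities and fixed point problems of pseudocontraction without Lipschitz assumptions, J. Nonlinear Funct. Anal. 2023 (2023) 4.
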